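# Optimal Stability and Derogatory Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimizers of the spectral abscissa, over real affine sets of complex matrices, at which a rightmost eigenvalue has several Jordan blocks. Burke, Lewis, and Overton asked whether such a matrix can be a strict local minimizer on an affine set transversal to its active manifold. We determine all the matrices, and all the dimensions of the affine set, for which this happens. We then construct, for each $m\ge18$, a transversal global minimizer of order $2m$ that splits, under suitable arbitrarily small translations of the affine set, into $2^{\Omega(m^2)}$ nondegenerate local minimizers whose active multiplicities form any prescribed partition of $m$. No other multiplicities can appear nearby, and the order of the exponent is optimal. The construction combines Newton's identities with Strassen's degeneration of matrix products.

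*AMS classification:* Primary: 15A42, 90C31, 93D09; Secondary: 14P05, 15A21.

*Key words and phrases:* Spectral abscissa, Derogatory eigenvalue, Transversality, Sensitivity analysis, Number of local minimizers.

## 1. Introduction

The solutions of a stable linear system $\dot u=Xu$ decay at an asymptotic rate set by the rightmost eigenvalues of $X$. When we tune parameters to push these eigenvalues to the left, they tend to coalesce. Burke, Lewis, and Overton [**2**] showed that, under four conditions, the resulting Jordan structure survives perturbation of the problem. They gave examples showing the need for three of the conditions. The remaining one, that each rightmost eigenvalue has a single Jordan block, they left as a question. Our purpose is to answer that question and to measure how much of their theorem is lost without this condition.

We write $\mathbf M^n$ for the complex $n$-by-$n$ matrices, regarded as a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The *spectral abscissa* $\alpha(X)$ is the maximal real part of an eigenvalue of $X$, and the eigenvalues attaining it are *active*. Their algebraic multiplicities $m_1,\dots,m_p$ form the *pattern* of $X$, which is a partition of the *total multiplicity* $m=\sum_jm_j$. An eigenvalue with more than one Jordan block is *derogatory*.

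Given a matrix $A$ and an injective real-linear map $\Phi\colon\mathbf E\to\mathbf M^n$ with range $R(\Phi)$, the problem of interest is

$$\inf_{A+R(\Phi)}\alpha. \tag{1.1}$$

The *active manifold* $\mathcal M$ at $X$ consists of the nearby matrices having exactly one active eigenvalue near each active eigenvalue of $X$, with the same Jordan block sizes. This agrees with [**2**] in both cases considered there: nonderogatory active eigenvalues, and the zero matrix. We call $\Phi$ *transversal* at $X$ if $R(\Phi)$ and the tangent space $T_{\mathcal M}(X)$ together span $\mathbf M^n$. A *strong minimizer* is a local minimizer with at least quadratic growth.

**Definition 1.2** ([**2**]). A feasible matrix $X$ is a **nondegenerate critical point** of (1.1) if:

(i) no active eigenvalue of $X$ is derogatory;

(ii) $\Phi$ is transversal at $X$;

(iii) $0\in\operatorname{ri}\Phi^*\partial\alpha(X)$;

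(iv) $X$ is a strong minimizer of $\alpha$ on $\mathcal M\cap(A+R(\Phi))$.

Here $\partial$ is the subdifferential and ri the relative interior. By [**2**, Theorem 4.1], every nearby problem then has a unique critical point on $\mathcal M$ near $X$, and this point is nondegenerate and has the same pattern. Question 5.5 of [**2**] asks for a strict local minimizer that satisfies (ii) and violates (i).

We find all the solutions (Theorem 3.2). If the $j$th active eigenvalue has Jordan blocks of sizes $n_{j1}\ge n_{j2}\ge\cdots$, put $\gamma_j=\sum_k(2k-1)n_{jk}$. Then $X$ is a transversal strict local minimizer of some problem with $d$ real parameters if and only if

$$2\sum_{j=1}^p\gamma_j-p-1\ \le\ d\ \le\ n^2-(n-m)^2-1. \tag{1.3}$$

We next ask what persists at such a minimizer. If there is just one distinct active eigenvalue, the total multiplicity does (Theorem 5.1). Our main result, Theorem 5.2, shows that the pattern and the uniqueness can both be lost entirely. For each $m\ge18$ we construct one problem of order $2m$ whose unique global minimizer is transversal and has quadratic growth. For *every* partition of $m$, an arbitrarily small change in $A$ creates at least $2^{(\lfloor m/6\rfloor-2)^2}$ nondegenerate local minimizers with that pattern, arbitrarily close to the original one.

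The exponent has the largest possible order. Indeed, for $n\ge216$ and any partition of any $m\le n$, the greatest number of nondegenerate critical points with that pattern in a problem of order $n$ is $2^{\Theta(mn)}$, with absolute constants (Theorem 4.5).

Earlier work on derogatory eigenvalues in this setting concerns subgradients. Burke and Overton [**3**] found the regular subgradients of $\alpha$ at every matrix, and Grundel and Overton [**6**] found all the subgradients in the simplest derogatory, defective case. Lewis [**8**] extended the persistence theorem to partly smooth functions, under a regularity assumption that excludes derogatory active eigenvalues. The upper bound in (1.3) parallels Pataki's multiplicity bound for symmetric matrices [**10**].

The published counting results we know for related stabilization problems are exponential in $n$. Feng and Lavaei [**4**] construct $2^{n-1}$ components of structured stabilizing gains, and Guglielmi and Protasov [**7**] construct $2^n$ locally nearest stable nonnegative matrices. To reach the exponent $n^2$ we borrow a degeneration due to Strassen [**11**], in the form given by Vrana and Christandl [**12**].

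## 2. The Active Manifold and Power Sums

Let $X$ have active eigenvalues $\lambda_1,\dots,\lambda_p$ with spectral projectors $P_1,\dots,P_p$, and put $P=\sum_jP_j$. By Arnold's description of matrices with a fixed Jordan structure [**1**], the set $\mathcal M$ is a manifold near $X$, parametrized (with redundancy) by

$$e^K\Big(X+\sum_jc_jP_j+(I-P)B(I-P)\Big)e^{-K}. \tag{2.1}$$

Here the matrices $K,B$ and the complex numbers $c_j$ are small, and the $c_j$ have equal real parts. Define

$$\mathcal G(X)=\{G:\ GX=XG,\ G=GP,\ \operatorname{tr}(GP_j)\in\mathbf R\text{ for all }j\}.$$

Differentiating (2.1) gives the tangent space, and hence the normal space

$$N_{\mathcal M}(X)=\{G^*:\ G\in\mathcal G(X),\ \operatorname{tr}G=0\}. \tag{2.2}$$

The commutant of $X$ on the range of $P_j$ has complex dimension $\gamma_j$ (see [**1**]). Thus the codimension of $\mathcal M$ is the left-hand side of (1.3).

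It is convenient to test nondegeneracy on polynomials. Fix a monic polynomial of degree $m$ whose distinct roots have equal real parts and multiplicities $m_1,\dots,m_p$. The roots of a nearby monic polynomial form $p$ clusters. Let $\mu_j$ be the mean of the $j$th cluster, and set

$$s_{jk}=\sum_{\lambda\text{ in cluster }j}(\lambda-\mu_j)^k\qquad(2\le k\le m_j).$$

By coprime factorization and Newton's identities, the $\mu_j$ and $s_{jk}$ are local holomorphic coordinates. Let $\mu$ be the mean real part of all $m$ roots. Let $h$ be the real vector with components

$$\operatorname{Re}(\mu_j-\mu_1)\ \ (j\ge2),\qquad \operatorname{Re}s_{jk},\qquad \operatorname{Im}s_{jk}.$$

Thus $h=0$ means that the roots keep their multiplicities and lie on one vertical line.

**Definition 2.3.** Let $f$ be a smooth real function on an affine space, and let $Q$ be a smooth map from that space to the monic polynomials of degree $m$. Suppose the roots of $Q(\bar u)$ have equal real parts and multiplicities $\pi$, and put $H=h\circ Q$. We call $\bar u$ a **firm point** of $(f,Q)$, with pattern $\pi$, if:

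(a) the derivative $H'(\bar u)$ is surjective;

(b) $\bar u$ is a strong minimizer of $f$ on $\{H=0\}$;

(c) the multiplier $y$ defined by $\nabla(f+\langle y,H\rangle)(\bar u)=0$ has a positive component for each constraint $\operatorname{Re}s_{j2}$.

Conditions (a) and (b) make the Jacobian of the Lagrange system nonsingular. By the implicit function theorem, firm points therefore persist, with their patterns, under small smooth perturbations of $(f,Q)$ (see [**5**, §2.4]).

Now let $X(u)=A+\Phi(u)$. For $u$ near $\bar u$, let $Q(u)$ be the factor of the characteristic polynomial whose roots lie near the active eigenvalues of $X(\bar u)$. With $f=\mu\circ Q$, the Lagrangian has the form

$$L=\mu+\langle y,h\rangle=\sum_jt_j\operatorname{Re}\mu_j+\operatorname{Re}\sum_{j,k}c_{jk}s_{jk},\qquad t_j\in\mathbf R,\quad\sum_jt_j=1. \tag{2.4}$$

**Proposition 2.5** (Test for Nondegeneracy). *The matrix $X=X(\bar u)$ is a nondegenerate critical point if and only if $\bar u$ is a firm point of $(\mu\circ Q,Q)$ and every $t_j$ is positive.*

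*Proof.* As functions on $\mathbf M^n$, the coordinates have derivatives

$$\mu_j'(X)Z=m_j^{-1}\operatorname{tr}(P_jZ),\qquad s_{jk}'(X)Z=k\operatorname{tr}\big((X-\lambda_jI)^{k-1}P_jZ\big).$$

If $\lambda_j$ is derogatory, the second expression vanishes for $k=m_j$. Hence (a) implies (i). Under (i), the equation $h=0$ defines $\mathcal M$, with linearly independent gradients, and $\alpha=\mu$ on $\mathcal M$. So (a) is equivalent to (ii), and (b) to (iv).

By [**2**, Theorem 2.15], which comes from [**3**], the set $\partial\alpha(X)$ consists of the gradients of the functions (2.4) with all $t_j\ge0$ and $\operatorname{Re}c_{j2}\ge0$. By [**2**, Theorem 3.8], given the other three conditions, (iii) holds exactly when the multiplier satisfies these inequalities strictly. □

We need to know that the points we count are local minimizers. This is the issue raised in [**2**, Question 4.2], and we include a short proof.

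**Proposition 2.6** (Local Minimality). *Nondegenerate critical points of* (1.1) *are strong minimizers.*

*Proof.* For a nearby matrix, write the eigenvalues in cluster $j$ as $\mu_j+\xi_a+i\omega_a$. The real vectors $\xi$ and $\omega$ each have sum zero, so $b_j=\max_a\xi_a$ is at least a positive constant times $\|\xi\|$. If $m_j\ge2$ then, for some $\delta>0$,

$$D_j:=t_jb_j-\operatorname{Re}\sum_kc_{jk}s_{jk}=t_jb_j+(\operatorname{Re}c_{j2})\|\omega\|^2+o(\|\xi\|+\|\omega\|^2)\ge\delta\Big(b_j+\sum_k|s_{jk}|\Big).$$

If $m_j=1$ then $D_j=b_j=0$. Every term in

$$\alpha-L=\sum_jt_j(\alpha-\operatorname{Re}\mu_j-b_j)+\sum_jD_j$$

is nonnegative. Hence each $\alpha-\operatorname{Re}\mu_j$ and each $|s_{jk}|$ is at most a constant times $\alpha-L$, and so is $\|h\|$. For any fixed $\kappa$ we therefore have $\alpha\ge L+\kappa\|h\|^2$ locally, with equality at the critical point. On the affine set, the right-hand side has zero gradient at that point, and by (b) its Hessian is positive definite for large $\kappa$. □

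**Lemma 2.7** (Transfer). *Let $(f_\varepsilon,Q_\varepsilon)$ be smooth in $(\varepsilon,u)$ near $(0,\bar u)$, where $\bar u$ is a firm point of $(f_0,Q_0)$ with pattern $\pi$. For small $\varepsilon>0$, let $X_\varepsilon$ be an injective affine map into $\mathbf M^n$, and let $\sigma_\varepsilon,\eta_\varepsilon>0$ satisfy $\eta_\varepsilon/\sigma_\varepsilon\to0$. Suppose, for $u$ near $\bar u$, that $X_\varepsilon(u)$ has $m$ eigenvalues, strictly to the right of all the others, which have mean real part $\eta_\varepsilon f_\varepsilon(u)$ and form a translate of $\sigma_\varepsilon$ times the roots of $Q_\varepsilon(u)$.*

*Then there are points $u_\varepsilon\to\bar u$ such that, for small $\varepsilon>0$, the matrix $X_\varepsilon(u_\varepsilon)$ is a nondegenerate critical point on the range of $X_\varepsilon$, with pattern $\pi$.*

*Proof.* The pair $(f_\varepsilon,Q_\varepsilon)$ has firm points $u_\varepsilon\to\bar u$ with bounded multipliers. Passing to the pair in Proposition 2.5 multiplies the objective by $\eta_\varepsilon$ and each constraint by a power of $\sigma_\varepsilon$, so it preserves firmness. The multipliers for the constraints $\operatorname{Re}(\mu_j-\mu_1)$ are multiplied by $\eta_\varepsilon/\sigma_\varepsilon$. Hence $t_j\to m_j/m>0$. □

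Finally, we record a standard block reduction. Consider

$$X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&-I+D\end{bmatrix},$$

where $X_{11},X_{12},X_{21},D$ are small. By the implicit function theorem, the equations $W=X_{11}+X_{12}S$ and $S(I+W)=X_{21}+DS$ have a small solution $(S,W)$ depending smoothly on $X$. They say that $X$ acts as $W$ on the graph of $S$. Thus the eigenvalues of $X$ near $0$ are those of $W$, and the others are near $-1$. Iterating the second equation gives

$$W=X_{11}+\sum_{k\ge0}X_{12}D^kX_{21}(I+W)^{-k-1}. \tag{2.8}$$

## 3. Derogatory Minimizers

We begin with an obstruction that does not involve transversality.

**Lemma 3.1.** *If* (1.1) *has a strict local minimizer $X$ of total multiplicity $m$, then* $\dim\mathbf E\le n^2-(n-m)^2-1$.

*Proof.* Choose a basis in which $X$ is upper triangular, with the active eigenvalues first. Consider the matrices

$$Z=\begin{bmatrix}\Delta&*\\0&*\end{bmatrix},$$

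where $\Delta\in\mathbf M^m$ is upper triangular and its diagonal entries have a common real part $\beta$. They form a real subspace of dimension $n^2+(n-m)^2+1$. For small such $Z$ we have $\alpha(X\pm Z)=\alpha(X)\pm\beta$. Hence this subspace meets $R(\Phi)$ only at zero. □

This bound and the codimension of $\mathcal M$ are the only obstructions.

**Theorem 3.2** (Transversal Minimizers). *For any $X\in\mathbf M^n$ and any integer $d\ge0$, the following are equivalent:*

(i) *$X$ is a strict local minimizer of a problem* (1.1) *with $\dim\mathbf E=d$ and $\Phi$ transversal at $X$;*

(ii) *$X$ is a strong minimizer of such a problem;*

(iii) *the inequalities* (1.3) *hold.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by (2.2) and Lemma 3.1. Assume (iii).

Choose distinct positive numbers $\theta_j$ with $\sum_jm_j\theta_j=1$. Define a holomorphic function near the spectrum of $X$ by

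$$g(\lambda)=\theta_j(\lambda-\lambda_j)+(\lambda-\lambda_j)^2\quad\text{near }\lambda_j,$$

and $g=0$ near the inactive eigenvalues. The function $\psi(Y)=\operatorname{Re}\operatorname{tr}g(Y)$ is smooth and invariant under similarity, and $\psi(X)=0$.

For $Y$ near $X$, put $\beta=\alpha(Y)-\alpha(X)$. An eigenvalue $\lambda_j+\xi+i\omega$ of $Y$ near $\lambda_j$ contributes $\theta_j\xi+\xi^2-\omega^2$ to $\psi(Y)$. This is at most $\theta_j\beta+\beta^2$, because $\xi\le\beta$ and both are small. Hence $\psi(Y)\le\beta+m\beta^2$. It follows that $X$ is a strong minimizer of $\alpha$ on any affine set on which it is a strong minimizer of $\psi$.

Let $\Lambda=\operatorname{Diag}(\zeta_1,\dots,\zeta_n)$ list the eigenvalues of $X$. The Cauchy integral formula shows that the Hessian of $\psi$ at $\Lambda$ is the form

$$Z\mapsto\operatorname{Re}\sum_{a,b}g'[\zeta_a,\zeta_b]\,Z_{ab}Z_{ba},$$

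where brackets denote divided differences. By the choice of $g$, the coefficient is nonzero unless $\zeta_a$ and $\zeta_b$ are both inactive. Each remaining pair $a<b$ contributes two positive squares, and each remaining diagonal term contributes one. So the form is positive definite on a subspace of dimension $n^2-(n-m)^2$.

This property holds at all matrices near $\Lambda$. Some of these are similar to $X$, as we see by scaling the Jordan form, so by invariance it holds at $X$.

Since $\psi'(X)I=1$, the kernel $\mathbf H$ of $\psi'(X)$ is a hyperplane. By the upper bound on $d$, the $d$-dimensional subspaces of $\mathbf H$ on which the Hessian is positive definite form a nonempty open subset of the Grassmannian. Since $I\in T_{\mathcal M}(X)$, the codimension of $T_{\mathcal M}(X)\cap\mathbf H$ in $\mathbf H$ equals that of $\mathcal M$, which is at most $d$. Hence a dense set of $d$-dimensional subspaces of $\mathbf H$ span $\mathbf H$ together with $T_{\mathcal M}(X)\cap\mathbf H$, and these subspaces are transversal. Take $R(\Phi)$ in both sets, and $A=X$. □

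**Corollary 3.3.** *Transversal strict local minimizers with a derogatory active eigenvalue exist if and only if $n\ge3$. A matrix whose only active eigenvalue is semisimple, of multiplicity $m\ge2$, can be such a minimizer if and only if $3m\le2n$. The largest possible number of Jordan blocks for one active eigenvalue is $n/\sqrt2+O(1)$.*

*Proof.* A suitable $d$ exists exactly when $\sum_j(2\gamma_j-1)\le2mn-m^2$. For a single semisimple eigenvalue we have $\gamma_1=m^2$, and the condition becomes $3m-1/m\le2n$. This proves the second claim. The first follows, since derogatory matrices of order two are scalar.

An active eigenvalue with $k$ blocks has $\gamma_j\ge k^2$, which forces $2k^2-1\le n^2$. Conversely, the nilpotent matrix with $k$ blocks of sizes $n-k+1,1,\dots,1$ qualifies whenever $2(n+k^2-k)-1\le n^2$. □

## 4. Counting Critical Points

We first bound the number of minimizers from above, by an argument in the style of Milnor [**9**].

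**Proposition 4.1** (Upper Bound). *Problem* (1.1) *has at most $3^{4mn}$ strict local minimizers of total multiplicity $m$.*

*Proof.* Suppose $A+\Phi(u_l)$, for $l=1,\dots,k$, are distinct such minimizers. Consider triples $(u,V,\Delta)$, where $V$ is a complex $n$-by-$m$ matrix, and $\Delta$ and $\beta$ are as in the proof of Lemma 3.1. By that lemma, these triples form a real space of dimension at most

$$(2mn-m^2-1)+2mn+(m^2+1)=4mn.$$

On this space define the quartic

$$q=\|V^*V-I\|^2+\|(A+\Phi(u))V-V\Delta\|^2.$$

Put $\beta_l=\alpha(A+\Phi(u_l))$. The set $\mathcal K_l=\{q=0,\ u=u_l,\ \beta=\beta_l\}$ is compact, and is nonempty by Schur's theorem. At a zero of $q$ near $\mathcal K_l$, the diagonal of $\Delta$ must list the $m$ rightmost eigenvalues of $A+\Phi(u)$. Hence $\beta\ge\beta_l$ there, with equality only on $\mathcal K_l$.

Choose small disjoint compact neighborhoods of the sets $\mathcal K_l$. At each boundary point of the $l$th neighborhood, either $q>0$ or $\beta>\beta_l$. By compactness, $\beta+\kappa q>\beta_l$ on the whole boundary for large $\kappa$. Thus $\beta+\kappa q$ has a local minimizer inside each neighborhood, and this remains true after adding a small linear function. By Sard's theorem we can choose that function so that all critical points have nonsingular Hessians. The gradient has degree at most three, so Bézout's theorem gives $k\le3^{4mn}$. □

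For the lower bound we need matrices of order $O(r)$ that carry $r^2$ nearly independent double wells. The weights in the next proof are an instance of the method of [**11**] and [**12**].

**Lemma 4.2.** *For each $r\ge1$ there are real matrices $Z_1,Z_2,Z_3,Z_4$, of sizes $r\times2r$, $2r\times r$, $r\times2r$, $2r\times r$, each an injective affine function of $x\in\mathbf R^{r^2}$, such that*

$$F(x)=\operatorname{tr}(Z_1Z_2Z_3Z_4)$$

*has at least $2^{r^2}$ strong minimizers.*

*Proof.* Index the entries of the four matrices by $(a,b)$, $(b,c)$, $(c,e)$, $(e,a)$, where $1\le a,c\le r$, $1\le b\le2r$, and $1-r\le e\le r$. Give these positions the weights

$$(a-b)^2,\qquad 2c(c-b),\qquad 2ce,\qquad (a-e)^2,$$

respectively. The four weights sum to $(b-a-c)^2+(e-a+c)^2$.

For $1\le s,t\le r$, place $x_{st}-1$ at position $(s,s+t)$ of $Z_1$ and position $(s+t,t)$ of $Z_2$. Place $x_{st}+1$ at position $(t,s-t)$ of $Z_3$ and position $(s-t,s)$ of $Z_4$. No position is used twice. Set the other entries to zero, and multiply each entry by $\tau>0$ raised to the weight of its position.

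Then $F$ is a polynomial in $(\tau,x)$, and its terms of degree zero in $\tau$ are those with $b=a+c$ and $e=a-c$. Hence at $\tau=0$ it equals $\sum_{s,t}(x_{st}^2-1)^2$. The $2^{r^2}$ strong minimizers of this function persist for small $\tau>0$. □

Write $\chi_X$ for the characteristic polynomial of $X$, and let $J_m$ be the nilpotent Jordan block with ones on the superdiagonal. For $z$ in the space $\mathbf E_0=\{z\in\mathbf C^m:\operatorname{Re}z_1=0\}$, the companion matrix $C(z)=J_m+ze_1^T$ satisfies

$$\chi_{C(z)}(\lambda)=\lambda^m-z_1\lambda^{m-1}-\cdots-z_m.$$

**Lemma 4.3.** *For each partition $\pi$ of $m$, there is a pair $(\varphi,\chi_C)$ of each of the following kinds having a firm point with pattern $\pi$:*

(i) *$\varphi$ is a linear function, restricted to an affine subspace of $\mathbf E_0$;*

(ii) *$\varphi(z)=\|z-z_\pi\|^2$ on all of $\mathbf E_0$, for some $z_\pi\in\mathbf E_0$.*

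*Proof.* Choose $\bar z$ so that $C(\bar z)$ has imaginary eigenvalues with multiplicities $\pi$. The functions $h$ and $\operatorname{Im}\mu_j$ are local coordinates on $\mathbf E_0$, so $H'(\bar z)$ is surjective. Let $v$ be the gradient at $\bar z$ of $\ell=\sum_{m_j\ge2}\operatorname{Re}s_{j2}$.

For (i), take $\varphi=-\langle v,\cdot\rangle$ on $\bar z+(\ker H'(\bar z))^\perp$. There $\bar z$ is an isolated zero of $H$, and the Lagrangian is $\varphi+\ell$. For (ii), take $z_\pi=\bar z+\tau v$ with $\tau>0$ small. The Lagrangian is $\varphi+2\tau\ell$, and its Hessian is $2I+O(\tau)$. □

The next result is the key step. It turns one firm point into $2^{r^2}$ of them, while changing the objective only by a linear term.

**Proposition 4.4** (Replication). *Let $r\ge1$ and $m\ge6r+12$. There is an injective affine map $\Psi\colon\mathbf R^{r^2}\to\mathbf M^m$, whose values have zero diagonal and zero first column, with the following property. If $(\varphi,\chi_C)$ has a firm point with pattern $\pi$ on an affine subspace of $\mathbf E_0$, then for all small $\rho>0$ the pair*

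$$\big(\varphi(z)+\rho^{-4}\operatorname{Im}z_4,\ \chi_{C(z)+\rho\Psi(x)}\big)$$

*has at least $2^{r^2}$ firm points $(z,x)$ with pattern $\pi$.*

*Proof.* In $\{1,\dots,m\}$ choose disjoint intervals $I_1,I_2,I_3,I_4$ of lengths $r,2r,r,2r$, each preceded by three unused indices. Let $\Psi$ have the blocks $-iZ_1,Z_2,Z_3,Z_4$ in the positions $I_1\times I_2$, $I_2\times I_3$, $I_3\times I_4$, $I_4\times I_1$, and zeros elsewhere. Put $Z=C(z)+\rho\Psi(x)$.

For $k\le4$, expand $\operatorname{tr}Z^k$ as a sum over closed walks of length $k$, each step using an entry of $C$ or of $\Psi$. A $C$-step either increases the index by one or returns it to $1$. In a walk that contains a $\Psi$-step, a maximal run of $C$-steps has length at most three, and it begins and ends in the chosen intervals. It cannot include a return to $1$, since it would then end at an index at most $3$. Nor can it cross three unused indices. Hence it stays in one interval. The $\Psi$-steps advance cyclically through the intervals, so there must be four of them, and no $C$-steps. We deduce

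$$\operatorname{tr}Z^k=\operatorname{tr}C^k\quad(k\le3),\qquad\operatorname{tr}Z^4=\operatorname{tr}C^4-4i\rho^4F(x).$$

Write $\chi_Z=\lambda^m-\sum_ka_k\lambda^{m-k}$. Newton's identities give $a_k=z_k$ for $k\le3$, and $a_4=z_4-i\rho^4F(x)$. The objective in the statement therefore equals

$$\varphi(z)+F(x)+\rho^{-4}\operatorname{Im}a_4.$$

At $\rho=0$ the variables in the pair $(\varphi+F,\chi_Z)$ separate. By Lemma 4.2 it has $2^{r^2}$ firm points with pattern $\pi$, and these persist for small $\rho>0$. It remains to show that adding a multiple of $\operatorname{Im}a_4$ to the objective preserves firmness.

Let $\hat q$ be the polynomial at one of these points. We work among the polynomials with $\operatorname{Re}a_1=0$, where $h$ is a submersion near $\hat q$. On the set $h=0$ all the roots are imaginary, so $\operatorname{Im}a_4=0$. Thus condition (b) is unaffected, and at $\hat q$ we have $d(\operatorname{Im}a_4)=\langle y',dh\rangle$ for some vector $y'$. The multiplier changes by a multiple of $y'$.

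If $m_j\ge2$, replace two copies of the root $\lambda_j$ of $\hat q$ by $\lambda_j\pm i\sqrt t$, for $t\ge0$. The resulting polynomial is affine in $t$ and has imaginary roots, so $\operatorname{Im}a_4$ stays zero. The derivative of $h$ at $t=0$ is $-2$ in the component $\operatorname{Re}s_{j2}$ and zero in all the others. Hence the corresponding component of $y'$ vanishes, and condition (c) is unaffected too. □

**Theorem 4.5** (Number of Nondegenerate Critical Points). *Let $n\ge216$, and let $\pi$ be a partition of $m$, where $1\le m\le n$. The greatest number of nondegenerate critical points with pattern $\pi$ in a problem* (1.1) *lies between $2^{mn/864}$ and $3^{4mn}$.*

*Proof.* The upper bound follows from Propositions 2.6 and 4.1. For the lower bound, take $\varphi$ and its domain from Lemma 4.3(i).

Suppose first that $n<6m$. Then $m>36$, so $r=\lfloor m/6\rfloor-2\ge m/12$ and $r^2\ge mn/864$. Fix $\rho$ as in Proposition 4.4, let $f$ be the linear objective there, and put

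$$X_\varepsilon(z,x)=\operatorname{Diag}\big(C(z)+\rho\Psi(x)+\varepsilon f(z)I,\ -I_{n-m}\big).$$

Lemma 2.7 applies at each firm point, with $\sigma_\varepsilon=1$ and $\eta_\varepsilon=\varepsilon$.

Now suppose $n\ge6m$. Put $k=\lfloor(n-m)/(5m)\rfloor\ge n/(12m)$, and use Lemma 4.2 with $r=m$. For each $l=1,\dots,k$, reserve three sets of indices greater than $m$, of sizes $2m,m,2m$, with all these sets disjoint. Let $\Psi_l(x^l)$ place $Z_1(x^l),\dots,Z_4(x^l)$ cyclically between $\{1,\dots,m\}$ and these three sets. Put

$$X_\varepsilon=\operatorname{Diag}\Big(\varepsilon C(z)+\frac{\varepsilon^4}{m}\varphi(z)I,\ -I_{n-m}\Big)+\varepsilon\sum_l\Psi_l(x^l).$$

Equation (2.8) becomes

$$W=\varepsilon C(z)+\frac{\varepsilon^4}{m}\varphi(z)I+\varepsilon^4\sum_l(Z_1Z_2Z_3Z_4)(x^l)\,(I+W)^{-3}.$$

Since $\operatorname{Re}\operatorname{tr}C(z)=0$, Lemma 2.7 applies with $\sigma_\varepsilon=\varepsilon$, $\eta_\varepsilon=\varepsilon^4/m$, and $Q_\varepsilon=\chi_{W/\varepsilon}$. The limiting pair is $(\varphi(z)+\sum_lF(x^l),\ \chi_C)$, which has at least $2^{km^2}\ge2^{mn/12}$ firm points with pattern $\pi$.

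In both cases $X_\varepsilon$ is affine and injective. Indeed, since $z_1$ is imaginary, the first column of the leading block determines $z$, and the blocks $Z_1$ determine the other variables. □

## 5. Perturbation

Let $X$ be a local minimizer of (1.1), possibly derogatory, at which $\Phi$ is transversal. On $\mathcal M$ we have $\alpha=\mu$, and $\nabla\mu(X)=P^*/m$. Hence $P^*/m\in N_{\mathcal M}(X)+R(\Phi)^\perp$. By (2.2) and transversality there is a unique *dual matrix* $G$ satisfying

$$G\in\mathcal G(X),\qquad\operatorname{tr}G=1,\qquad G^*\perp R(\Phi).$$

We first identify a part of [**2**, Theorem 4.1] that survives at derogatory minimizers.

**Theorem 5.1** (Persistence of Total Multiplicity). *Let $X$ be a transversal local minimizer of total multiplicity $m$. Suppose $\operatorname{tr}(GP_j)\ne0$ for all $j$, as is automatic when $p=1$. Then, for every sufficiently close problem, all local minimizers sufficiently close to $X$ have total multiplicity $m$.*

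*Proof.* We first show that $G$ has rank $m$ (compare the analysis of regular subgradients in [**3**]). Let $v$ be an eigenvector for $\lambda_j$, and suppose $w^*P_j=w^*$ and $w^*v=0$. Then $X+tvw^*$ has the same eigenvalues and spectral projectors as $X$.

Substitute this matrix for $X$ in (2.1). By transversality and the implicit function theorem, we can choose $K,B,c_1,\dots,c_p$ as smooth functions of real $t$, vanishing at $t=0$, so that the result $X(t)$ is feasible. Since $\alpha(X(t))=\alpha(X)+\operatorname{Re}c_1(t)$, minimality gives $\operatorname{Re}c_1'(0)=0$. Hence

$$0=\operatorname{Re}\operatorname{tr}(GX'(0))=\operatorname{Re}(w^*Gv)+\operatorname{Re}c_1'(0)=\operatorname{Re}(w^*Gv).$$

This holds for all such $w$, so $Gv$ is a multiple of $v$. Thus $G$ is scalar on $\ker(X-\lambda_jI)$. Every eigenspace of $G$ within the range of $P_j$ is invariant under $X$, and so meets this kernel nontrivially. Therefore $G$ has just one eigenvalue on that range, namely $\operatorname{tr}(GP_j)/m_j\ne0$. So $G$ has rank $m$.

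Now let $(A_k,\Phi_k)\to(A,\Phi)$, with local minimizers $X_k\to X$. Spectral projectors for separated clusters are continuous, so any limit of matrices in $\mathcal G(X_k)$ lies in $\mathcal G(X)$. Also, any limit of matrices orthogonal to $R(\Phi_k)$ is orthogonal to $R(\Phi)$.

It follows that $\Phi_k$ is transversal at $X_k$ for large $k$, and that the dual matrices $G_k$ are bounded. Otherwise, normalizing and taking a limit would give a nonzero element of $N_{\mathcal M}(X)\cap R(\Phi)^\perp$. By uniqueness, $G_k\to G$, so eventually $\operatorname{rank}G_k\ge m$. The total multiplicity of $X_k$ is at least this rank, and it is at most $m$ by continuity of the eigenvalues. □

Our main result shows that nothing more can be said about the pattern in general, even for a unique global minimizer with quadratic growth.

**Theorem 5.2** (Splitting of a Derogatory Minimizer). *Let $m\ge18$, $r=\lfloor m/6\rfloor-2$, and $\bar X=\operatorname{Diag}(0_m,-I_m)$. There is an injective linear map $\Phi$ into $\mathbf M^{2m}$ with the following properties.*

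(i) *The map $\Phi$ is transversal at $\bar X$. The matrix $\bar X$ is a strong minimizer, and the unique global minimizer, of $\alpha$ on $\bar X+R(\Phi)$.*

(ii) *For every partition $\pi$ of $m$ and every neighborhood $\Omega$ of $\bar X$, there is a matrix $A\in\Omega$ for which* (1.1) *has at least $2^{r^2}$ nondegenerate critical points in $\Omega$ with pattern $\pi$. All of them are strict local minimizers.*

(iii) *For every sufficiently close problem, the pattern of each local minimizer sufficiently close to $\bar X$ is a partition of $m$, and at most $3^{8m^2}$ of these minimizers are strict.*

*Proof.* Let $\mathbf E=\{U\in\mathbf M^m:\operatorname{Re}\operatorname{tr}U=0\}$. Apply Proposition 4.4 to the functions of Lemma 4.3(ii), using one value of $\rho$ for all the partitions of $m$. The affine map $(z,x)\mapsto C(z)+\rho\Psi(x)$ is injective and takes values in $\mathbf E$. Let $w$ range over a complement in $\mathbf E$ of the range of its linear part, and define

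$$U=C(z)+\rho\Psi(x)+\delta w,\qquad f_\pi=\|z-z_\pi\|^2+\rho^{-4}\operatorname{Im}z_4+\delta\|x\|^2+\|w\|^2.$$

At $\delta=0$, the pair $(f_\pi,\chi_U)$ has at least $2^{r^2}$ firm points $(z,x,0)$ with pattern $\pi$. Fix $\delta>0$ so small that they persist, for every $\pi$.

The map $(z,x,w)\mapsto U$ is now an affine bijection onto $\mathbf E$. The function $f_\pi$ is a strictly convex quadratic whose quadratic part does not depend on $\pi$. Hence, up to an additive constant,

$$f_\pi=\|\Gamma(U-U_\pi)\|^2,$$

where $U_\pi\in\mathbf E$ and the invertible real-linear map $\Gamma\colon\mathbf E\to\mathbf E$ is independent of $\pi$. Multiplying $\Gamma$ by a positive constant does not change the firm points. We may therefore assume $\|\Gamma U\|\ge\kappa\|U\|$ for all $U$, with $\kappa\ge1$ as large as we wish. Define

$$\Phi(U)=\begin{bmatrix}U&(\Gamma U)^*\\\Gamma U&0\end{bmatrix}.$$

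(i) By (2.2), the normal space at $\bar X$ consists of the matrices $\operatorname{Diag}(Y,0)$ with $\operatorname{tr}Y=0$. Such a matrix is orthogonal to $\Phi(Y)$ only if $Y=0$, so $\Phi$ is transversal.

Let $X=\bar X+\Phi(U)$, $B=\Gamma U$, and $b=\|B\|\ge\|U\|$. For small $b$, equation (2.8) gives $W=U+B^*B(I+W)^{-1}$, so $\operatorname{Re}\operatorname{tr}W=b^2(1+O(b))$. Thus there is a number $b_0>0$, depending only on $m$, such that $\alpha(X)\ge b^2/(2m)$ whenever $b\le b_0$. This proves quadratic growth.

Now suppose $b\ge b_0$. The Hermitian matrix $X-\operatorname{Diag}(U,0)$ has largest eigenvalue

$$\tfrac12\Big(\sqrt{1+4\|B\|_2^2}-1\Big)\ge cb,$$

where $\|\cdot\|_2$ is the operator norm and $c>0$ depends only on $m$. By the Bauer–Fike theorem, the eigenvalues of $X$ lie in the discs of radius $\|U\|$ about the $2m$ eigenvalues of this Hermitian matrix. By continuity, each component of the union of the discs contains an eigenvalue of $X$. Hence $\alpha(X)\ge cb-4mb/\kappa$, which is positive once $\kappa>4m/c$.

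(ii) For $\varepsilon>0$, put

$$A_\varepsilon=\bar X-\varepsilon\begin{bmatrix}0&(\Gamma U_\pi)^*\\\Gamma U_\pi&0\end{bmatrix},\qquad X_\varepsilon(U)=A_\varepsilon+\Phi(\varepsilon U).$$

With $B=\Gamma(U-U_\pi)$, equation (2.8) reads

$$W=\varepsilon U+\varepsilon^2B^*B(I+W)^{-1}.$$

So Lemma 2.7 applies with $\sigma_\varepsilon=\varepsilon$, $\eta_\varepsilon=\varepsilon^2/m$, and $Q_\varepsilon=\chi_{W/\varepsilon}$. The limiting pair is $(\|\Gamma(U-U_\pi)\|^2,\ \chi_U)$. Its firm points give $2^{r^2}$ distinct nondegenerate critical points on $A_\varepsilon+R(\Phi)$ with pattern $\pi$. These points and $A_\varepsilon$ all converge to $\bar X$ as $\varepsilon\to0$. The points are strict local minimizers by Proposition 2.6.

(iii) This follows from Theorem 5.1 and Proposition 4.1. □

The minimizer $\bar X$ satisfies conditions (ii) and (iv) of Definition 1.2. Condition (iii) presupposes a convex subdifferential, so at a derogatory matrix we read it in terms of regular subgradients. The only regular subgradient of $\alpha$ at $\bar X$ is $\operatorname{Diag}(I/m,0)$, by [**3**, Theorem 7.2], and $\Phi^*$ maps it to zero. With this reading, condition (i) is the only one that fails.

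## 6. Examples

Theorem 3.2 obtains transversality by a general position argument. In the smallest case we can write down a solution.

**Example 6.1** (A Derogatory Minimizer of Order Three). For $u,v,w\in\mathbf C$, let

$$X(u,v,w)=\begin{bmatrix}u&v+w&w\\v^*-w^*&-u&\operatorname{Im}u\\w^*&\operatorname{Im}u&-1\end{bmatrix}.$$

At the origin this is $\bar X=\operatorname{Diag}(0,0,-1)$, whose active eigenvalue is derogatory. The leading two-by-two block $Z$ ranges over all traceless matrices, so (2.2) shows that the family is transversal.

Put $b=(w,\operatorname{Im}u)^T$. By (2.8), the two eigenvalues near zero are those of $W=Z+bb^*(I+W)^{-1}$, and

$$\operatorname{Re}\operatorname{tr}W=\|b\|^2(1+o(1)).$$

Hence $\alpha>0$ near the origin whenever $b\ne0$. If $b=0$, then $Z$ is Hermitian and $\alpha=(|u|^2+|v|^2)^{1/2}$. Thus $\bar X$ is a strict local minimizer, and it solves [**2**, Question 5.5].

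**Example 6.2** (Nilpotent Minimizers). Inactive eigenvalues are not essential. For $\operatorname{Diag}(J_2,0)\in\mathbf M^3$ we have $\gamma_1=5$, and both bounds in (1.3) equal $8$. So this matrix is a transversal strict local minimizer for some problem with eight real parameters, and for no other number of parameters. For the zero matrix, (1.3) requires $2n^2-2\le n^2-1$. This fails for $n>1$, in agreement with the argument following Question 5.5 in [**2**].
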